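\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\cvd{\hfill $\Box$\medskip}
\def\pf{\noindent{\it Proof}\,\, }
\def\R{\mathbf{R}}
\def\SOL{{\rm SOL}^{W}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}

\title{\bf\large Ordering Cones for Which Sections Characterize the Existence of Weak Pareto Efficient Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} For the nonnegative orthant, Liu, Li and Mastroeni characterized the existence of weak Pareto efficient solutions through a section on which some objectives are bounded from below and have only critical values as asymptotic values. We determine how far this extends to locally Lipschitz mappings from $\R^n$ into a Banach space ordered by a closed convex cone with nonempty interior, with positive functionals in place of coordinates. First, the characterization holds if and only if the boundary of the cone contains no dyadic tree of a certain kind. It therefore holds for all cones in finite dimensions, fails for some cone in every infinite-dimensional space, and holds for objectives indexed by a compact Hausdorff space exactly when that space is scattered. Next, in a separable space, the version of the criterion that assumes only weak section-boundedness from below holds if and only if the dual cone has at most countably many extreme rays. Finally, when the cone and the data are semi-algebraic, this version holds in objective spaces of dimension at most three, while a cubic mapping on a quadric surface violates it for the second-order cone in $\R^4$.

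{\bf Key words.} Weak Pareto efficient solutions, Weak section-boundedness, Palais-Smale conditions, Exposed faces, Scattered spaces.

{\bf AMS subject classifications.} 90C29, 90C48, 49J52, 46A55

\section{Introduction}

In what follows, $Y$ is a real Banach space and $C\subsetneq Y$ is an \emph{ordering cone}, by which we mean a closed convex cone with nonempty interior. We write $y\le z$ if $z-y\in C$, and $y<z$ if $z-y\in\inte C$. The object of study is the problem
$$\text{VOP}(K,f):\quad \text{Min}_{x\in K}f(x),$$
where $K\subseteq\R^n$ is nonempty and closed and $f:\R^n\to Y$ is locally Lipschitz. A point $\bar x\in K$ is a weak Pareto efficient solution if no $x\in K$ satisfies $f(x)<f(\bar x)$, and $\SOL(K,f)$ is the set of such points. For $x_0\in K$ we put $K_{x_0}:=\{x\in K: f(x)\le f(x_0)\}$. We refer to this set, and to its image under $f$, as a section.

Sections have long been used in existence theory; see Borwein \cite{Bor}. For $C=\R^s_+$, Kim, Pham and Tuyen \cite{KPT} and Kim, Mordukhovich, Pham and Tuyen \cite{KMPT} obtained Pareto efficient solutions from a bounded section and conditions of Palais-Smale type. A bounded section is not necessary for weak solutions. Liu, Huang and Hu \cite{LHH} replaced it by \emph{weak section-boundedness from below}, which amounts to $\max_i f_i$ being bounded from below on $K$. They showed that this holds if and only if a single $f_i$ is bounded from below on some $K_{x_0}$. Liu, Li and Mastroeni \cite[Proposition 3.1]{LLM} then observed that if a weak solution exists, some $f_i$ is even constant on some $K_{x_0}$. From this they derived the following characterization \cite[Theorem 5.1]{LLM}, whose terms are defined in Section 4.
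\begin{itemize}
\item[(E)] $\SOL(K,f)\ne\emptyset$ if and only if, for some index set $I$ and some $x_0\in K$, the mapping $f_I$ is bounded from below on $K_{x_0}$ and its asymptotic values on $K_{x_0}$ are critical values.
\end{itemize}
Combining (E) with the equivalence of \cite{LHH} gives a criterion in which the pair $(I,x_0)$ need not be found.
\begin{itemize}
\item[(W)] If $f$ is weakly section-bounded from below and, for all $I$ and $x_0$, the asymptotic values of $f_I$ on $K_{x_0}$ are critical values, then $\SOL(K,f)\neq\emptyset$.
\end{itemize}

Later work in this direction also concerns the orthant. Liu \cite{Liu} applied the index set conditions to relatively regular polynomial problems. Jiao, Lee and Pham \cite{JLP} proved that a lower bound for $\max_i f_i$ suffices for convenient polynomial mappings that are nondegenerate at infinity on a closed semi-algebraic set. For more general cones, there are sufficient conditions based on lower bounds for the whole mapping and a Palais-Smale condition \cite{BM}, and existence results based on coercivity \cite{GL}. The related reduction of weak solutions to efficient solutions of subproblems has been studied under generalized convexity \cite{Pop}.

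The argument of \cite[Proposition 3.1]{LLM} runs through the coordinates one at a time and stops because there are finitely many. We ask for which cones (E) and (W) remain true when coordinates are replaced by positive functionals. We know of no earlier answer. The two statements have different ranges of validity.
\begin{itemize}
\item Statement (E) holds if and only if $C$ is \emph{facially scattered} in the sense of Definition \ref{d:tree} (Theorem \ref{t:E}). All finite-dimensional ordering cones have this property, and every infinite-dimensional Banach space has an ordering cone without it. The cone of nonnegative continuous functions on a compact Hausdorff space has it exactly when the space is scattered.
\item For separable $Y$, statement (W) and the equivalence of \cite{LHH} each hold if and only if the dual cone has at most countably many extreme rays (Theorem \ref{t:W}). So both fail for the non-polyhedral second-order and semidefinite cones, where (E) is true. In this theorem and the previous one, the counterexamples are $C^\infty$ mappings on $K=\R$.
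\item For semi-algebraic $C$, $K$ and $f$, statement (W) holds if $\dim Y\le3$ (Theorem \ref{t:sa}) and fails for the second-order cone in $\R^4$ (Example \ref{e:four}).
\end{itemize}

Section 2 collects the tools. Section 3 decides when a positive functional can be made constant, or bounded from below, on a section. Section 4 proves the sufficient conditions that are valid for every ordering cone. The main theorems are in Section 5, and Section 6 closes the paper.

\section{Preliminaries}

This section fixes notation and records some auxiliary facts.

\subsection{Ordering cones and weak section-boundedness}

Fix $e\in\inte C$ and put
$$S:=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\},\qquad g(y):=\max_{\lambda\in S}\lambda(y).$$
The set $S$ is a base of the dual cone. It is nonempty, convex, norm bounded, and compact in the weak$^*$ topology, which is the topology we use on it. Its set of extreme points $\ext S$ parametrizes the extreme rays of the dual cone. By separation, $y\le z$ (resp.\ $y<z$) if and only if $\lambda(y)\le\lambda(z)$ (resp.\ $\lambda(y)<\lambda(z)$) for all $\lambda\in S$. The function $g$ is the Gerstewitz scalarization. It is continuous and sublinear, and $y<z$ implies $g(y)<g(z)$.

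For $c\in C$ let $Z(c):=\{\lambda\in S:\lambda(c)=0\}$. This set is nonempty exactly when $c\in\bd C$, and we then call it an \emph{exposed face} of $S$. Note that $Z(c)\cap Z(c')=Z(c+c')$.

An \emph{index set} is a nonempty finite set $I\subseteq S$, and $f_I:=(\lambda\circ f)_{\lambda\in I}$. For $C=\R^s_+$ and $e=(1,\dots,1)$, the index sets contained in $\ext S$ are those of \cite{LLM}.

\begin{definition}
We call $f$ weakly section-bounded from below on $K$ if $g\circ f$ is bounded from below on $K$. We call $f$ weakly section-bounded from below with respect to an index set $I$ and $x_0\in K$ if every component of $f_I$ is bounded from below on $K_{x_0}$.
\end{definition}

\begin{remark}\rm
The definition in \cite{LHH} asks for $\bar x\in K$ and $a\in Y$ such that no $x\in K_{\bar x}$ satisfies $f(x)<a$. This is the same condition. Indeed, if $g\circ f\ge m$ on $K$, take $a=me$. If $g\circ f$ is unbounded from below on $K$, then $f(x)\le g(f(x))e$ shows that some $x\in K_{\bar x}$ satisfies $f(x)<a$.
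\end{remark}

\begin{lemma}\label{l:chain}
If $y_1\ge y_2\ge\cdots$ and $\inf_k g(y_k)>-\infty$, then $\lambda(y_k)$ has a finite limit for some $\lambda\in\ext S$.
\end{lemma}
\pf Let $m:=\inf_kg(y_k)$. The function $\psi(\lambda):=\lim_k\lambda(y_k)\in[-\infty,\infty)$ is affine and upper semicontinuous on $S$. The compact sets $\{\lambda\in S:\lambda(y_k)\ge m\}$ are nonempty and nested, so $\max\psi\ge m$. The maximizers of $\psi$ form a nonempty closed face of $S$, which meets $\ext S$ by the Krein-Milman theorem.\cvd

The next lemma is a standard fact of Choquet theory (cf.\ \cite{Alf}). We include its short proof.

\begin{lemma}\label{l:peak}
Let $\mu\in\ext S$, let $U$ be an open neighborhood of $\mu$ in $S$, and let $M,\epsilon>0$. Then some $c\in\inte C$ satisfies $\mu(c)<\epsilon$ and $\lambda(c)>M$ for all $\lambda\in S\setminus U$.
\end{lemma}
\pf Let $Q$ be the closed convex hull of $S\setminus U$. By Milman's theorem, $\mu\notin Q$. The set $L:=\conv((S\times\{0\})\cup(Q\times\{M\}))$ is compact, and $(\mu,\epsilon)\notin L$ because $\mu$ is extreme. Hence there are $y\in Y$ and $\beta,\gamma\in\R$ with
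$$\lambda(y)+\beta r<\gamma<\mu(y)+\beta\epsilon\qquad\text{for all }(\lambda,r)\in L.$$
Taking $(\lambda,r)=(\mu,0)$ gives $\beta>0$. Then $c:=(\gamma e-y)/\beta$ satisfies $\mu(c)<\epsilon$ and $\lambda(c)>r$ for all $(\lambda,r)\in L$.\cvd

\begin{lemma}\label{l:curve}
Let $A$ be the union of the edges of a countably infinite connected graph whose edges are segments in $Y$. Then there is a $C^\infty$ mapping $f:\R\to Y$ with $f(\R)=A$ such that each $f'(x)$ is a multiple of the direction of an edge.
\end{lemma}
\pf Take a walk $p_0,p_1,\dots$ that traverses every edge, and a $C^\infty$ function $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Put $f:=p_0$ on $(-\infty,0]$ and $f(x):=p_k+\chi(x-k)(p_{k+1}-p_k)$ on $[k,k+1]$.\cvd

\subsection{Subdifferentials and an optimality condition}

We write $\partial$ for the limiting subdifferential and $N(x;K)$ for the limiting normal cone; see \cite{RW}. Put
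$$\mathcal Df(x):=\{\lim_k v_k:\ x_k\to x,\ \lambda_k\in S,\ v_k\in\partial(\lambda_k\circ f)(x_k)\}.$$
This is a nonempty compact subset of $\R^n$, since the functions $\lambda\circ f$, $\lambda\in S$, have a common local Lipschitz constant.

\begin{lemma}\label{l:fermat}
Let $b\in Y$ and $\delta\ge0$. If $\bar x$ minimizes $\Phi(x):=g(f(x)-b)+\delta\|x\|^2$ over $K$, then $0\in\mathcal Df(\bar x)+2\delta\bar x+N(\bar x;K)$.
\end{lemma}
\pf Let $B$ be the closed unit ball centered at $\bar x$. As $f(B)$ is compact, there are finite sets $S_k\subseteq S$ such that
$$\Phi_k(x):=\max_{\lambda\in S_k}\lambda(f(x)-b)+\delta\|x\|^2$$
satisfies $\Phi-1/k\le\Phi_k\le\Phi$ on $B$. Let $x_k$ minimize $\Phi_k+\|\cdot-\bar x\|^2$ over $K\cap B$. Comparison with $\bar x$ gives $\|x_k-\bar x\|^2\le1/k$. For $k\ge2$, the Fermat rule, the sum rule and the chain rule \cite[10.1, 10.10, 10.49]{RW} give $\lambda_k\in\conv S_k$ and $v_k\in\partial(\lambda_k\circ f)(x_k)$ with
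$$-v_k-2\delta x_k-2(x_k-\bar x)\in N(x_k;K).$$
The sequence $\{v_k\}$ is bounded and $N(\cdot\,;K)$ has closed graph, so we may pass to the limit along a subsequence.\cvd

The following known fact is used only for Theorem \ref{t:sa}. It is a consequence of the projection formula of \cite{BDLS}; see also \cite[Lemma 2.9]{JLP}.

\begin{lemma}\label{l:sa}
Let $h:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous and semi-algebraic, and let $x:(0,1)\to{\rm dom}\,h$ be semi-algebraic. For all but finitely many $t$, both $x$ and $h\circ x$ are differentiable at $t$, and $(h\circ x)'(t)=\langle v,x'(t)\rangle$ for every $v\in\partial h(x(t))$.
\end{lemma}

\section{Positive functionals that are constant or bounded on a section}

In this section we find the cones to which \cite[Proposition 3.1]{LLM} and the equivalence of \cite{LHH} extend. The letters $\sigma,\tau$ denote finite words in $0$ and $1$, including the empty word $\emptyset$. The length of $\sigma$ is $|\sigma|$, and its children are $\sigma0$ and $\sigma1$.

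\begin{definition}\label{d:tree}
A boundary tree of $C$ is a family $\{c_\sigma\}\subseteq\bd C$ such that, for every word $\sigma$,
$$c_\sigma\le c_{\sigma0},\qquad c_\sigma\le c_{\sigma1},\qquad c_{\sigma0}+c_{\sigma1}\in\inte C.$$
The cone $C$ is facially scattered if it has no boundary tree.
\end{definition}

\begin{remark}\label{r:scheme}\rm
For a boundary tree, $Z(c_{\sigma0})$ and $Z(c_{\sigma1})$ are disjoint exposed faces contained in $Z(c_\sigma)$. Conversely, if exposed faces $Z(d_\sigma)$ are arranged in this way, then summing $d_\tau$ over the initial segments $\tau$ of $\sigma$ defines a boundary tree.
\end{remark}

Call a nonempty family $\mathcal F$ of exposed faces \emph{perfect} if, whenever $\lambda\in F\in\mathcal F$, some $G\in\mathcal F$ is contained in $F\setminus\{\lambda\}$. The notion is modeled on the Cantor-Bendixson analysis and on the point-open game \cite{Tel}. Compactness gives finitely many members of $\mathcal F$ with empty intersection. The point of the next lemma is that, after enlarging the family, two suffice.

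\begin{lemma}\label{l:split}
If $S$ has a perfect family of exposed faces, then $C$ has a boundary tree.
\end{lemma}
\pf The union $\mathcal G$ of all perfect families is perfect. By Remark \ref{r:scheme}, it suffices to show that every $F\in\mathcal G$ contains two disjoint members of $\mathcal G$. Suppose that $F$ does not.

The members of $\mathcal G$ contained in $F$ have empty intersection. By compactness, so do finitely many of them, say $F_1,\dots,F_k$. Take $k$ minimal; then $k\ge3$. By our supposition, all members of
$$\mathcal H:=\{G\cap F_2:\ G\in\mathcal G,\ G\subseteq F_1\}$$
are nonempty, so they are exposed faces. If $\lambda\in G\cap F_2$ with $G$ as above, choose $G'\in\mathcal G$ with $G'\subseteq G\setminus\{\lambda\}$. Then $G'\cap F_2$ belongs to $\mathcal H$ and is contained in $(G\cap F_2)\setminus\{\lambda\}$. Thus $\mathcal H$ is perfect, and $F_1\cap F_2\in\mathcal H\subseteq\mathcal G$. Replacing $F_1,F_2$ by $F_1\cap F_2$ contradicts the minimality of $k$.\cvd

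\begin{proposition}\label{p:const}
\begin{itemize}
\item[\rm(i)] If $C$ is facially scattered and $\bar x\in\SOL(K,f)$, then there are $x_0\in K_{\bar x}\subseteq\SOL(K,f)$ and $\lambda\in\ext S$ such that $\lambda\circ f$ is constant on $K_{x_0}$.
\item[\rm(ii)] If $C$ is not facially scattered, then there is a $C^\infty$ mapping $f$ on $K=\R$ such that $\SOL(K,f)=\R$, but $\lambda\circ f$ is unbounded from below on $K_{x_0}$ for all $\lambda\in S$ and $x_0\in K$.
\end{itemize}
\end{proposition}
\pf (i) The inclusion $K_{\bar x}\subseteq\SOL(K,f)$ is clear. For $x\in K_{\bar x}$ we have $f(\bar x)-f(x)\in\bd C$, so $F_x:=Z(f(\bar x)-f(x))$ is an exposed face. By Lemma \ref{l:split}, these faces do not form a perfect family. So there are $x_0\in K_{\bar x}$ and $\lambda\in F_{x_0}$ such that no $F_x$ is contained in $F_{x_0}\setminus\{\lambda\}$. For $x\in K_{x_0}$ we have $F_x\subseteq F_{x_0}$, and hence $\lambda\in F_x$. Thus $\lambda\circ f$ is constant on $K_{x_0}$. The elements of $S$ with this property form the nonempty closed face $\bigcap_{x\in K_{x_0}}Z(f(x_0)-f(x))$, which meets $\ext S$.

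(ii) Let $\{c_\sigma\}$ be a boundary tree and choose $M_\sigma>0$ with $M_\sigma(c_{\sigma0}+c_{\sigma1})\ge2e$. Put $a_\emptyset:=0$ and $a_{\sigma i}:=a_\sigma-M_\sigma c_{\sigma i}$ for $i=0,1$. Let $A\subseteq-C$ be the union of the segments $[a_\sigma,a_{\sigma i}]$, and take $f$ from Lemma \ref{l:curve}.

A functional in $Z(c_{\sigma i})$ vanishes at $c_\tau$ for every initial segment $\tau$ of $\sigma i$, and hence on $[a_\sigma,a_{\sigma i}]$. So $A$ does not meet $-\inte C$. Since $f(x)<f(x')$ would imply $f(x)<0$, every point is a weak Pareto efficient solution. On the other hand, for all $\lambda\in S$ and all $\sigma$, one of the two children satisfies $\lambda(a_{\sigma i})\le\lambda(a_\sigma)-1$. Each set $f(K_{x_0})$ contains some $a_\sigma$ and all its descendants, so $\lambda$ is unbounded from below on it.\cvd

A topological space is \emph{scattered} if each of its nonempty subsets has a relatively isolated point. We write $\mathcal C(\Omega)$ for the space of continuous real functions on $\Omega$.

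\begin{proposition}\label{p:cones}
\begin{itemize}
\item[\rm(i)] If $\dim Y<\infty$, then every ordering cone in $Y$ is facially scattered.
\item[\rm(ii)] If $\dim Y=\infty$, then $Y$ has an ordering cone with a bounded base that is not facially scattered.
\item[\rm(iii)] For a nonempty compact Hausdorff space $\Omega$, the cone of nonnegative functions in $\mathcal C(\Omega)$ is facially scattered if and only if $\Omega$ is scattered.
\end{itemize}
\end{proposition}
\pf (i) In a boundary tree, $Z(c_{\sigma0})$ is the intersection of $Z(c_\sigma)$ with a hyperplane that does not contain it. The dimension would therefore decrease strictly along an infinite branch.

(ii) Take a biorthogonal system $\{(y_k,\ell_k)\}_{k\ge0}$ in $Y\times Y^*$ with $\|\ell_k\|=1$. Let $C:=C_0\cap C_1$, where
$$C_0:=\{y:\|y\|\le2\|y_0\|\ell_0(y)\},\qquad C_1:=\Big\{y:\ell_1(y)\ge\sum_{k\ge2}2^{-k}|\ell_k(y)|\Big\}.$$
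This closed convex cone has the bounded base $\{y\in C:\ell_0(y)=1\}$. Since $y_0\in\inte C_0$, for each $k\ge2$ we can choose $t_k$ so that both vectors
$$d_k^{\,i}:=t_ky_0+y_1+(-1)^i2^ky_k,\qquad i=0,1,$$
lie in $\inte C_0$. Then $d_k^{\,i}\in C$ and $d_k^{\,0}+d_k^{\,1}\in\inte C$. For $\sigma=\sigma_1\cdots\sigma_m$ put $c_\sigma:=\sum_{j=1}^md_{j+1}^{\,\sigma_j}$. At $c_\sigma$, both sides of the inequality defining $C_1$ equal $m$, so $c_\sigma\in\bd C$. Hence $\{c_\sigma\}$ is a boundary tree.

(iii) Given a boundary tree, the zero sets $\Omega_\sigma$ of the functions $c_\sigma$ are nonempty and compact, and $\Omega_{\sigma0},\Omega_{\sigma1}$ are disjoint subsets of $\Omega_\sigma$. Hence $\bigcap_k\bigcup_{|\sigma|=k}\Omega_\sigma$ maps continuously onto the Cantor set. By Zorn's lemma and compactness, it has a minimal closed subset $P$ that still maps onto the Cantor set. Removing an isolated point of $P$ would leave a compact set with dense, hence full, image. So $P$ has no isolated point, and $\Omega$ is not scattered.

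Conversely, let $P\subseteq\Omega$ be nonempty and without isolated points, and put $c_\emptyset:=0$. Suppose that $c_\sigma\ge0$ vanishes on an open set meeting $P$. Choose distinct points $t_0,t_1\in P$ in this open set, and a continuous $h:\Omega\to[0,1]$ equal to $0$ near $t_0$ and to $1$ near $t_1$. The functions $c_{\sigma0}:=c_\sigma+h$ and $c_{\sigma1}:=c_\sigma+1-h$ again vanish on open sets meeting $P$. This recursion defines a boundary tree.\cvd

For $\Omega=[0,1]$, the failure already occurs with piecewise linear concave objectives in two variables.

\begin{example}\rm
Let $Y=\mathcal C([0,1])$, $e=1$, $K=\{x\in\R^2:0\le x_2\le x_1\}$ and
$$f(x)(t):=\min\{0,\ 1-|x_1t-x_2|\}.$$
For $x\in K$, the function $f(x)$ is nonpositive, and its zero set is a nondegenerate interval $J_x$. Hence $\SOL(K,f)=K$. Let $\lambda\in S$, that is, a probability measure on $[0,1]$. Choose $t_0\in J_x$ such that $\lambda$ is not the point mass at $t_0$, and put $x^r:=x+r(1,t_0)$ for $r\ge0$. For $t\notin J_x$, the numbers $x_1t-x_2$ and $t-t_0$ have the same sign. It follows that $x^r\in K_x$. Moreover,
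$$\lambda(f(x^r))\le1+x_1-r\int|t-t_0|\,d\lambda(t)\to-\infty\quad\text{as }r\to\infty.$$
\end{example}

If we assume only weak section-boundedness from below, instead of the existence of a solution, then a more restrictive condition on the cone appears.

\begin{proposition}\label{p:bdd}
\begin{itemize}
\item[\rm(i)] If $\ext S$ is at most countable and $f$ is weakly section-bounded from below on $K$, then $\lambda\circ f$ is bounded from below on $K_{x_0}$ for some $\lambda\in\ext S$ and $x_0\in K$.
\item[\rm(ii)] If $Y$ is separable and $\ext S$ is uncountable, then there is a $C^\infty$ mapping $f$ on $K=\R$ such that
\begin{itemize}
\item[\rm(a)] $g\circ f>0$ and $\SOL(K,f)=\emptyset$;
\item[\rm(b)] for every $x$, some $\lambda\in S$ satisfies $\lambda(f'(x))=0$;
\item[\rm(c)] $\lambda(f(K_{x_0}))=(-\infty,\lambda(f(x_0))]$ for all $\lambda\in S$ and $x_0\in K$;
\item[\rm(d)] $f_I(K_{x_0})$ is closed for every index set $I$ and every $x_0\in K$.
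\end{itemize}
\end{itemize}
\end{proposition}
\pf (i) List $\ext S$ as a sequence $\{\lambda_k\}$ in which each element occurs infinitely often. If the assertion fails, we can choose $x_1\in K$ and $x_{k+1}\in K_{x_k}$ with $\lambda_k(f(x_{k+1}))\le-k$. The sequence $\{f(x_k)\}$ then contradicts Lemma \ref{l:chain}.

(ii) As $Y$ is separable, $S$ is a compact metrizable space; fix a metric on it. The condensation points of $\ext S$ that belong to $\ext S$ form a nonempty set $P$ without isolated points. We construct $\mu_\sigma\in P$ and $a_\sigma\le e$ with $\mu_\sigma(a_\sigma)>0$, starting from $a_\emptyset:=e$ and any $\mu_\emptyset\in P$.

Suppose that $\mu_\sigma$ and $a_\sigma$ are given, with $|\sigma|=k-1$. Choose distinct $\mu_{\sigma0},\mu_{\sigma1}\in P$ that are positive at $a_\sigma$, and disjoint open neighborhoods $U_{\sigma0},U_{\sigma1}$ of them of diameter less than $1/k$. For each child $\tau$ of $\sigma$, Lemma \ref{l:peak} gives $c_\tau\in\inte C$ with $\mu_\tau(c_\tau)<\mu_\tau(a_\sigma)$ and $\lambda(c_\tau)>k+1$ for $\lambda\in S\setminus U_\tau$. Put $a_\tau:=a_\sigma-c_\tau$. Then
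\begin{equation}\label{eq:tree}
a_\tau<a_\sigma,\qquad\mu_\tau(a_\tau)>0,\qquad\lambda(a_\tau)<-|\tau|\quad\text{for all }\lambda\in S\setminus U_\tau.
\end{equation}

Next we split $c_\tau$ into two boundary vectors. Distinct elements of $S$ are not proportional, so for some $y\in Y$ the function $\lambda\mapsto\lambda(y)/\lambda(c_\tau)$ on $S$ has range $[\alpha,\beta]$ with $\alpha<\beta$. For $c'_\tau:=(y-\alpha c_\tau)/(\beta-\alpha)$, the range of $\lambda(c'_\tau)/\lambda(c_\tau)$ is $[0,1]$. Thus both $c'_\tau$ and $c_\tau-c'_\tau$ lie in $\bd C$. Put
$$A_\tau:=[a_\sigma,a_\sigma-c'_\tau]\cup[a_\sigma-c'_\tau,a_\tau],\qquad A:=\bigcup_{\tau\neq\emptyset} A_\tau,$$
and take $f$ from Lemma \ref{l:curve}. Each $A_\tau$ is a path from $a_\sigma$ to $a_\tau$ that is nonincreasing for $\le$.

For $a\in A_\tau$ we have $\mu_\tau(a)\ge\mu_\tau(a_\tau)>0$ and $a_{\tau0}<a$, which proves (a). Every edge has a direction in $\bd C$, which proves (b).

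To prove (c), start at $f(x_0)\in A_\tau$ and descend to $a_\tau$. From then on, always move to a child $\tau'$ with $\lambda\notin U_{\tau'}$. This is a continuous path in $f(K_{x_0})$, and $\lambda$ tends to $-\infty$ along it by \eqref{eq:tree}.

For $|I|=1$, (d) follows from (c). Now let $\lambda,\lambda'\in I$ be distinct. For large $k$, no $U_\tau$ with $|\tau|=k$ contains both. By \eqref{eq:tree}, $\min\{\lambda(a),\lambda'(a)\}<-k$ for all $a\in A_{\tau'}$ with $|\tau'|>k$. So if $\{x_j\}\subseteq K_{x_0}$ and $\{f_I(x_j)\}$ converges, then $\{f(x_j)\}$ lies in finitely many of the compact sets $A_\tau$. It has a cluster point $a\in A$, and $a\le f(x_0)$. This proves (d).\cvd

\section{Palais-Smale conditions and M-tameness for an arbitrary ordering cone}

We now carry the sets of \cite{KMPT,LLM} over to the present setting and prove two sufficient conditions that require nothing of the ordering cone.

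\begin{definition}
The extended Rabier function on $K$ and the tangency variety are
\begin{align*}
\nu(x)&:=\inf\{\|v+w\|:v\in\mathcal Df(x),\ w\in N(x;K)\},\\
\Gamma&:=\{x\in K:0\in\alpha\mathcal Df(x)+\beta x+N(x;K)\\
&\qquad\qquad\text{ for some }\alpha\ge0,\ \beta\in\R\text{ with }\alpha+|\beta|=1\}.
\end{align*}
Let $I$ be an index set and $x_0\in K$. Consider the limits in $\R^{|I|}$ of $f_I(x_k)$, where $\{x_k\}\subseteq K_{x_0}$ and $\|x_k\|\to\infty$. The sets of asymptotic values $\widetilde K^I_\infty(x_0)$, $K^I_\infty(x_0)$ and $T^I_\infty(x_0)$ consist of the limits obtained with $\nu(x_k)\to0$, with $\|x_k\|\nu(x_k)\to0$, and with $\{x_k\}\subseteq\Gamma$, respectively. The set of critical values is
$$K^I_0(x_0):=\{f_I(x):x\in K_{x_0},\ \nu(x)=0\}.$$
\end{definition}

The Palais-Smale, weak Palais-Smale and M-tame conditions say, respectively, that these three sets of asymptotic values are empty. The three versions of (E) in \cite{LLM} ask that one of the sets be contained in $K_0^I(x_0)$. Each such inclusion implies
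\begin{equation}\label{eq:weak}
K^I_\infty(x_0)\cap T^I_\infty(x_0)\subseteq K^I_0(x_0)
\end{equation}
and is implied by
\begin{equation}\label{eq:strong}
\widetilde K^I_\infty(x_0)\cup T^I_\infty(x_0)\subseteq K^I_0(x_0).
\end{equation}
Working with \eqref{eq:weak} and \eqref{eq:strong} therefore treats all versions at once.

\begin{lemma}\label{l:escape}
Let $f$ be weakly section-bounded from below on $K$, and let $\SOL(K,f)=\emptyset$. For all $z\in K$ and $\epsilon>0$ there is $u\in\Gamma$ with $f(u)<f(z)$, $\|u\|>1/\epsilon$ and $\|u\|\nu(u)<\epsilon$.
\end{lemma}
\pf The function $\varphi(x):=g(f(x)-f(z))\ge g(f(x))-g(f(z))$ has a finite infimum $m$ on $K$. Since $z\notin\SOL(K,f)$, we have $m<0$. The infimum is not attained, because a minimizer would belong to $\SOL(K,f)$. For $\delta>0$, let $u_\delta$ minimize $\varphi+\delta\|\cdot\|^2$ over $K$. For every $x\in K$,
$$m\le\varphi(u_\delta)\le\varphi(u_\delta)+\delta\|u_\delta\|^2\le\varphi(x)+\delta\|x\|^2.$$
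Hence $\varphi(u_\delta)\to m$ and $\delta\|u_\delta\|^2\to0$ as $\delta\to0$. As $m$ is not attained, $\|u_\delta\|\to\infty$. Lemma \ref{l:fermat} gives $u_\delta\in\Gamma$ and $\nu(u_\delta)\le2\delta\|u_\delta\|$. Take $u=u_\delta$ with $\delta$ small.\cvd

\begin{proposition}\label{p:suff}
If $f$ is weakly section-bounded from below with respect to $I$ and $x_0$, and \eqref{eq:weak} holds, then $\SOL(K,f)\ne\emptyset$.
\end{proposition}
\pf Let $\bar\lambda\in S$ be the average of the elements of $I$, and let $m$ be the infimum of $\bar\lambda\circ f$ on $K_{x_0}$, which is finite. We have $g\circ f\ge m$ on $K_{x_0}$ and $g\circ f\ge\min_{\lambda\in S}\lambda(f(x_0))$ on $K\setminus K_{x_0}$. So $f$ is weakly section-bounded from below on $K$.

Suppose that $\SOL(K,f)=\emptyset$. Choose $z_k\in K_{x_0}$ with $\bar\lambda(f(z_k))\to m$, and let $u_k$ be given by Lemma \ref{l:escape} for $z=z_k$ and $\epsilon=1/k$. Then $u_k\in K_{x_0}$ and $\bar\lambda(f(u_k))\to m$. The bounded sequence $\{f_I(u_k)\}$ has a cluster point, which lies in $K^I_\infty(x_0)\cap T^I_\infty(x_0)$. By \eqref{eq:weak}, it equals $f_I(\bar x)$ for some $\bar x\in K_{x_0}$, so $\bar\lambda(f(\bar x))=m$. Any $x\in K$ with $f(x)<f(\bar x)$ would lie in $K_{x_0}$ and satisfy $\bar\lambda(f(x))<m$. Hence $\bar x\in\SOL(K,f)$, a contradiction.\cvd

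\begin{proposition}\label{p:ps}
Let $f$ be weakly section-bounded from below on $K$ and let $x_0\in K$. If $K^{\{\lambda\}}_\infty(x_0)\cap T^{\{\lambda\}}_\infty(x_0)=\emptyset$ for every $\lambda\in\ext S$, then $\SOL(K,f)\neq\emptyset$.
\end{proposition}
\pf Otherwise, starting from $x_0$, Lemma \ref{l:escape} yields $x_k\in\Gamma$ with $f(x_k)<f(x_{k-1})$, $\|x_k\|>k$ and $\|x_k\|\nu(x_k)<1/k$. By Lemma \ref{l:chain}, $\lambda(f(x_k))$ has a finite limit for some $\lambda\in\ext S$. This limit lies in $K^{\{\lambda\}}_\infty(x_0)\cap T^{\{\lambda\}}_\infty(x_0)$.\cvd

\section{Exact range of the existence criteria for $\text{VOP}(K,f)$}

We first settle (E), then (W), and then (W) for semi-algebraic data. The words ``every problem'' refer to all $n$, all nonempty closed $K\subseteq\R^n$ and all locally Lipschitz $f:\R^n\to Y$.

\begin{theorem}\label{t:E}
For an ordering cone $C$ in a Banach space $Y$, conditions {\rm(i)--(iii)} are equivalent.
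\begin{itemize}
\item[\rm(i)] $C$ is facially scattered.
\item[\rm(ii)] For every problem ${\rm VOP}(K,f)$, properties {\rm(a)--(c)} are equivalent:
\begin{itemize}
\item[\rm(a)] $\SOL(K,f)\ne\emptyset$;
\item[\rm(b)] for some $x_0\in K$ and some $I=\{\lambda\}$ with $\lambda\in\ext S$, $f$ is weakly section-bounded from below with respect to $I$ and $x_0$, and \eqref{eq:strong} holds;
\item[\rm(c)] for some $x_0\in K$ and some index set $I$, $f$ is weakly section-bounded from below with respect to $I$ and $x_0$, and \eqref{eq:weak} holds.
\end{itemize}
\item[\rm(iii)] Every $C^\infty$ mapping $f:\R\to Y$ with $\SOL(\R,f)\ne\emptyset$ is weakly section-bounded from below with respect to some index set and some point.
\end{itemize}
\end{theorem}
\pf Assume (i). The implication (b)$\Rightarrow$(c) is trivial, and (c)$\Rightarrow$(a) is Proposition \ref{p:suff}. If (a) holds, take $x_0$ and $\lambda$ from Proposition \ref{p:const}(i) and put $I:=\{\lambda\}$. Then $f_I$ is constant on $K_{x_0}$, so its only possible asymptotic value is $f_I(x_0)$. Since $x_0\in\SOL(K,f)$, it minimizes $g(f(\cdot)-f(x_0))$ over $K$. Lemma \ref{l:fermat} gives $\nu(x_0)=0$. Thus $f_I(x_0)\in K_0^I(x_0)$ and (b) holds. This proves (i)$\Rightarrow$(ii).

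The implication (ii)$\Rightarrow$(iii) is immediate, and (iii)$\Rightarrow$(i) follows from Proposition \ref{p:const}(ii).\cvd

Together with Proposition \ref{p:cones}, this gives the following.

\begin{corollary}
The characterization in Theorem \ref{t:E}{\rm(ii)} holds for all ordering cones in $Y$ if and only if $\dim Y<\infty$. For the pointwise order of $\mathcal C(\Omega)$, with $\Omega$ a nonempty compact Hausdorff space, it holds if and only if $\Omega$ is scattered. In particular, it holds for the space of convergent sequences and fails for $\ell^\infty=\mathcal C(\beta\mathbf N)$.
\end{corollary}

\begin{remark}\rm
For $C=\R^s_+$, the definitions of $\nu$ and $\Gamma$ in \cite{LLM} use the convex combinations of vectors $v_i\in\partial f_i(x)$ in place of $\mathcal Df(x)$. That set contains $\mathcal Df(x)$, with equality if $f$ is $C^1$. The proof of (i)$\Rightarrow$(ii) uses $\mathcal Df$ only through Lemma \ref{l:fermat}, so it applies verbatim to the larger set and recovers \cite[Theorem 5.1]{LLM}. Condition (iii) involves no subdifferential. So no other choice of $\nu$ or $\Gamma$ can enlarge the class of cones.
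\end{remark}

\begin{theorem}\label{t:W}
For an ordering cone $C$ in a separable Banach space $Y$, conditions {\rm(i)--(iv)} are equivalent.
\begin{itemize}
\item[\rm(i)] The dual cone has at most countably many extreme rays.
\item[\rm(ii)] In every problem, if $f$ is weakly section-bounded from below on $K$, then it is so with respect to some index set and some $x_0\in K$.
\item[\rm(iii)] In every problem, if $f$ is weakly section-bounded from below on $K$ and \eqref{eq:weak} holds for all $x_0\in K$ and all $I=\{\lambda\}$ with $\lambda\in\ext S$, then $\SOL(K,f)\ne\emptyset$.
\item[\rm(iv)] If a $C^\infty$ mapping $f:\R\to Y$ is weakly section-bounded from below on $\R$ and \eqref{eq:strong} holds for all $x_0\in\R$ and all index sets $I$, then $\SOL(\R,f)\ne\emptyset$.
\end{itemize}
\end{theorem}
\pf Proposition \ref{p:bdd}(i) gives (i)$\Rightarrow$(ii), and together with Proposition \ref{p:suff} it gives (i)$\Rightarrow$(iii). Clearly (iii)$\Rightarrow$(iv).

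Suppose that (i) fails and take $f$ from Proposition \ref{p:bdd}(ii). Its properties (a) and (c) contradict (ii). By (b) we have $\nu\equiv0$, so $K_0^I(x_0)=f_I(K_{x_0})$. This set is closed by (d), and hence contains all asymptotic values. Thus \eqref{eq:strong} always holds, and (a) contradicts (iv).\cvd

\begin{remark}\rm
If $C$ is semi-algebraic, then so is $\ext S$, and (i) means that $C$ is polyhedral. In general, (i) is weaker than polyhedrality, as shown by
$$C=\{y\in\R^3:y_1+ty_2+t^2y_3\ge0\ \text{ for }t=0,1,\tfrac12,\tfrac13,\dots\}.$$
By Proposition \ref{p:ps}, condition (iii) becomes true for every ordering cone if the left-hand side of \eqref{eq:weak} is required to be empty. So the restriction on the cone comes from allowing asymptotic values that are critical.
\end{remark}

The counterexample in Theorem \ref{t:W} has infinitely many corners in its image. For semi-algebraic data, the answer depends on the dimension.

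\begin{theorem}\label{t:sa}
Let $\dim Y\le3$, and let $C$, $K$ and $f$ be semi-algebraic. If $f$ is weakly section-bounded from below on $K$ and \eqref{eq:weak} holds for all $x_0\in K$ and all $I=\{\lambda\}$ with $\lambda\in\ext S$, then $\SOL(K,f)\ne\emptyset$.
\end{theorem}
\pf If $S$ is a point or a segment, Theorem \ref{t:W} applies. So let $\dim Y=3$ and $\dim S=2$. After adding a multiple of $e$ to $f$, we may assume that $g\circ f\ge0$ on $K$. Suppose that $\SOL(K,f)=\emptyset$. Propositions \ref{p:suff} and \ref{p:ps}, combined with \eqref{eq:weak}, give two facts:
\begin{itemize}
\item[(A)] for all $\lambda\in\ext S$ and $x\in K$, the function $\lambda\circ f$ is unbounded from below on $K_x$;
\item[(B)] for all $x\in K$, the set $K_x$ contains a zero of $\nu$.
\end{itemize}

Step 1. We describe a set containing the values of $f$ at the zeros of $\nu$. Choose a basis $b_1,b_2,b_3\in C$ of $Y$ and write $f=\sum_jf_jb_j$. By the sum rule and a passage to the limit, every zero of $\nu$ lies in the semi-algebraic set
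$$\Sigma:=\Big\{x\in K:0\in\sum_j\lambda(b_j)\partial f_j(x)+N(x;K)\text{ for some }\lambda\in S\Big\}.$$
Put $V:=f(\Sigma)$. By semi-algebraic choice, a semi-algebraic curve $y:(0,1)\to V$ lifts to a semi-algebraic curve in $\Sigma$. Applying Lemma \ref{l:sa} to $f_1,f_2,f_3$ and to the indicator function of $K$, we find that
\begin{equation}\label{eq:null}
\text{for all but finitely many }t,\text{ some }\lambda\in S\text{ satisfies }\lambda(y'(t))=0.
\end{equation}
In particular, $V$ contains no segment parallel to $e$.

Write $Y=H\oplus\R e$, where $H$ is a plane with a Euclidean norm. Take a cylindrical decomposition adapted to $V$; see \cite{BCR}. It partitions $H$ into finitely many semi-algebraic cells. Over each cell, $V$ is a finite union of graphs $\{p+h(p)e\}$ of continuous semi-algebraic functions $h$. Let $B$ be the union of the cells that are not open. Since $\dim B\le1$, the set $\Delta$ of limits of $p_k/\|p_k\|$, with $p_k\in B$ and $\|p_k\|\to\infty$, is finite.

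Step 2. We claim that if a segment $[p,p+q]$ lies in an open cell, then two points above $p$ and $p+q$ on the same graph are not comparable for $<$. Put $\eta(t):=h(p+tq)$ and apply \eqref{eq:null} to $y(t):=p+tq+\eta(t)e$. For all but finitely many $t$, the number $-\eta'(t)$ lies in the compact interval $\{\lambda(q):\lambda\in S\}$. By the mean value inequality, so does $\eta(0)-\eta(1)$. Hence some $\lambda\in S$ vanishes at $y(1)-y(0)$, which proves the claim.

Step 3. We construct a strictly decreasing sequence in $V$ that avoids the directions in $\Delta$. For $d\in\Delta$, the function $\lambda\mapsto\lambda(d)$ is not constant on $S$, because $S$ spans $Y^*$ and $d\notin\R e$. So the face $F_d:=\{\lambda\in S:\lambda(d)=g(d)\}$ is the convex hull of at most two points of $\ext S$. Applying (A) finitely many times gives $x^*\in K$ with
\begin{equation}\label{eq:kill}
\lambda(f(x^*))<0\qquad\text{for all }d\in\Delta\text{ and }\lambda\in F_d.
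\end{equation}
Fix $\lambda_0\in\ext S$. Using $\SOL(K,f)=\emptyset$, (A) and (B) in turn, choose $y_k\in V$ with
$$f(x^*)>y_1>y_2>\cdots,\qquad\lambda_0(y_k)\le-k.$$
Write $y_k=p_k+r_ke$ with $p_k\in H$. The numbers $g(y_k)=g(p_k)+r_k$ lie in $[0,g(y_1)]$, while $\|y_k\|\to\infty$. Hence $\|p_k\|\to\infty$. Choose $\lambda_k\in S$ with $\lambda_k(p_k)=g(p_k)$. Then
$$\lambda_k(f(x^*))\ge\lambda_k(y_k)=g(y_k)\ge0.$$
Pass to a subsequence along which $p_k/\|p_k\|\to d$ and $\lambda_k\to\lambda$. Then $\lambda(d)=g(d)$ and $\lambda(f(x^*))\ge0$. By \eqref{eq:kill}, $d\notin\Delta$.

Step 4. As $d\notin\Delta$, for large $R$ and small $\epsilon>0$ the convex set
$$\{p\in H:\langle p,d\rangle>\max\{R,(1-\epsilon)\|p\|\}\}$$
does not meet $B$. Being connected, it lies in a single open cell. It contains $p_k$ for all large $k$, and there are finitely many graphs over this cell. So two of the corresponding points $y_k$ lie on the same graph. They are comparable for $<$, which contradicts Step 2.\cvd

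The bound $\dim Y\le3$ is optimal, even if \eqref{eq:strong} is assumed for all index sets. The example below uses a classical fact of Minkowski geometry: a curve whose velocity turns within the light cone has timelike chords.

\begin{example}\label{e:four}\rm
Let $Y=\R^4$ be ordered by the rotated second-order cone
$$C=\{(y_0,y_1,y_2,y_3):y_0\ge0,\ y_3\ge0,\ y_0y_3\ge y_1^2+y_2^2\},$$
let $e=(1,0,0,1)$, and let
$$K=\{x\in\R^3:x_1x_2=1,\ x_1\ge0\},\qquad f(x)=\big(\tfrac13x_1^3-x_2x_3^2,\ x_2x_3,\ -x_1,\ -x_2\big).$$
We show that $f$ is weakly section-bounded from below on $K$, that \eqref{eq:strong} holds for all $I$ and $x_0$, and that $\SOL(K,f)=\emptyset$.

Identify $y$ with the function $u\mapsto y_0+2y_1u_1+2y_2u_2+y_3\|u\|^2$ on $\R^2$. Then $C$ consists of the nonnegative functions, and $\inte C$ of the positive ones with $y_3>0$. Evaluation at $u$, divided by $1+\|u\|^2$, belongs to $S$. Let $c(w)\in C$ be the function $\|u-w\|^2$. Parametrize the smooth surface $K$ by $x=(\rho,1/\rho,\theta)$ with $\rho>0$ and $\theta\in\R$, and write $F(\rho,\theta)$ for $f(x)$. Then
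$$F(\rho,\theta)(u)=\frac{\rho^3}{3}-2\rho u_2-\frac{(u_1-\theta)^2+u_2^2}{\rho},$$
\begin{equation}\label{eq:der}
\partial_\rho F=\rho^{-2}c(\theta,\rho^2),\qquad(\partial_\theta F)(u)=2(u_1-\theta)/\rho.
\end{equation}

The value of $F(\rho,\theta)$ at $u=(\theta,0)$ is $\rho^3/3$, so $g\circ f>0$ on $K$. For $0<\rho'<\rho$, the function
$$F(\rho,\theta)-F(\rho',\theta)=\int_{\rho'}^\rho r^{-2}c(\theta,r^2)\,dr$$
is positive and has $y_3>0$. Thus $F(\rho',\theta)<F(\rho,\theta)$, and $\SOL(K,f)=\emptyset$. Both derivatives in \eqref{eq:der} vanish at $u=(\theta,\rho^2)$. Hence $\nu\equiv0$ on $K$, and $K^I_0(x_0)=f_I(K_{x_0})$.

Let $I=\{\lambda\}$, and let $x_0$ have parameters $(\rho_0,\theta_0)$. Since $c(\theta,0)+c(\theta',0)\in\inte C$ for $\theta\ne\theta'$, we have $\lambda(c(\theta,0))>0$ for all but at most one $\theta$. Choose $\theta_1$ with $\lambda(c(\theta_1,0))>0$, so close to $\theta_0$ that $F(\rho_0/2,\theta)<F(\rho_0,\theta_0)$ for all $\theta$ between $\theta_0$ and $\theta_1$. Now move from $(\rho_0,\theta_0)$ to $(\rho_0/2,\theta_0)$, then to $(\rho_0/2,\theta_1)$, and then let $\rho\to0$. This path stays in $K_{x_0}$, and $\lambda\circ F\to-\infty$ along it by \eqref{eq:der}. Therefore $K_0^I(x_0)=(-\infty,\lambda(f(x_0))]$, which gives \eqref{eq:strong}.

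Finally, let $I$ contain distinct $\lambda,\lambda'$. As $S$ is a solid ellipsoid, $\lambda+\lambda'$ is an interior point of the dual cone. So $f$ is bounded on any subset of $K_{x_0}$ on which $f_I$ is bounded. On such a subset $x_1$, $x_2$ and $x_3=x_1\cdot x_2x_3$ are bounded. Hence there are no asymptotic values, and \eqref{eq:strong} holds again.
\end{example}

\begin{remark}\rm
Deleting the coordinate $y_2$ in Example \ref{e:four} restricts the functions to the line $u_2=0$, and gives a problem ordered by the second-order cone in $\R^3$. It is still weakly section-bounded from below. Its sections contain those of the example, so every $\lambda\circ f$ with $\lambda\in S$ is still unbounded from below on every $K_{x_0}$. Thus, for semi-algebraic data in dimension three, assertion (ii) of Theorem \ref{t:W} can fail although assertion (iii) holds.
\end{remark}

\section{Conclusion}

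The characterization of \cite{LLM} does not depend on having finitely many objectives or a polyhedral order. Among closed convex cones with nonempty interior, its only obstruction is a boundary tree. The passage from weak section-boundedness to a bounded scalarization is more fragile: in separable spaces it is possible exactly when the dual cone has at most countably many extreme rays. For semi-algebraic problems, the resulting criterion (W) first fails in dimension four. We have not determined which non-polyhedral semi-algebraic cones of dimension four or more, if any, satisfy (W) for all semi-algebraic data.

\end{document}
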